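\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{times}

\newcommand{\OPT}{\mathrm{Opt}}
\newcommand{\ALG}{\mathrm{Alg}}
\newcommand{\spn}{\mathit{span}}
\newcommand{\util}{\mathit{util}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\age}{\mathit{age}}
\newenvironment{myquote}{\list{}{\leftmargin=0.15in \rightmargin=0.15in}\item[]}{\endlist}

\begin{document}

\title{Tight Bounds for Renting Servers in the Cloud\\ when Job Lengths Vary Widely}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
In the server renting problem, jobs of different sizes arrive online and leave at unknown times. They must be assigned to servers of unit capacity, and each server is paid for while it holds a job. Let $\mu$ bound the ratio between the lengths of any two jobs. Kamali and L\'opez-Ortiz proved that no deterministic algorithm has a competitive ratio below $\mu$, and gave an algorithm with ratio $\mu+2$ when $\mu$ is known. For unknown $\mu$, the best published ratio is $\mu+3$. We close this gap for large $\mu$. We give a randomized algorithm which does not know $\mu$ and has competitive ratio exactly $\mu$ against an oblivious adversary for every $\mu\ge 12$; this is optimal. In contrast, we prove that no deterministic algorithm is $\mu$-competitive, and that the optimal deterministic ratio is $\mu+2^{-\Theta(\mu^2\log\mu)}$ as $\mu\to\infty$, whether or not $\mu$ is known. For known $\mu\ge10$, a simple variant of Next Fit already has a ratio below $\mu+0.6$.
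\end{abstract}

\section{Introduction}
In online bin packing, items of size at most 1 are revealed one by one, and each must go to a bin of capacity 1 before the next is seen. Two basic strategies are Next Fit and First Fit. Next Fit offers an item only to the most recent bin, which is \emph{closed} for good when an item fails to fit. First Fit offers the item to the open bins from the oldest to the newest. Both start a new bin when no offer succeeds.

The same decisions are faced by a company that runs jobs, such as game sessions, on servers rented from a cloud provider. There, however, jobs eventually finish, and the bill depends on how long the servers are held. One tiny job that stays for a long time keeps a whole server rented, and the algorithm cannot recognize such a job when it arrives. We use `item' for job and `bin' for server.

\begin{definition}
An input of the \emph{server renting problem} is a sequence $\sigma$ of items. Item $x$ has a size $s(x)\in(0,1]$, an arrival time $a(x)$ and a length $\ell(x)\in[\Delta,\mu\Delta]$, and it is \emph{active} during $[a(x),a(x)+\ell(x))$. At time $a(x)$, an online algorithm learns $s(x)$ but not $\ell(x)$, and irrevocably places $x$ in a bin. The \emph{level} of a bin, that is, the total size of its active items, may never exceed 1. The cost of a bin is the amount of time in which it holds an active item. The goal is to minimize the total cost.
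\end{definition}

Items with the same arrival time are revealed one at a time, after the departures at that time. Using a bin again after it has become empty is the same as renting a new one. None of our algorithms uses $\Delta$, and we scale time so that $\Delta=1$.

Let $\OPT(\sigma)$ be the least cost of an offline packing. An algorithm is \emph{$\rho$-competitive} if its cost on every $\sigma$ is at most $\rho\,\OPT(\sigma)$ plus a constant independent of $\sigma$. Its \emph{competitive ratio} is the infimum of such $\rho$. For a randomized algorithm we take the expected cost on a sequence fixed in advance, so the adversary is oblivious. Our upper bounds need no additive constant, and our lower bounds allow one.

\subsection{Previous Work and Contribution}
The problem, also called non-clairvoyant MinUsageTime dynamic bin packing, is due to Li, Tang and Cai \cite{LTC14}, who proved that First Fit is $(2\mu+13)$-competitive. Kamali and L\'opez-Ortiz \cite{KL14} showed that every deterministic algorithm has ratio at least $\mu$. They proved upper bounds of $2\mu+1$ for Next Fit, $6\mu+7$ for Move To Front and, when $\mu$ is known, $\mu+2$ for Modified Next Fit, which packs large and small items separately.

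The bound for First Fit was later reduced to $\mu+4$ \cite{TLRC16} and then to $\mu+3$ \cite{RTLC17}. The ratio of Next Fit is at least $2\mu$ \cite{TLRC16}, and that of Move To Front lies between $2\mu$ and $2\mu+2$ \cite{MAMR23}. An Any Fit algorithm, one that starts a new bin only when it must, cannot beat $\mu+1$ \cite{LTC16}. For randomized algorithms, a lower bound of $\Omega(\mu)$ appears in \cite{LMNP24}. If lengths are revealed on arrival, the optimal deterministic ratio drops to $\Theta(\sqrt{\log\mu})$ \cite{AV19}. See \cite{LT26} for a recent overview. To our knowledge, the best published bounds in our setting are still $\mu$ from below, and $\mu+2$ (known $\mu$) or $\mu+3$ (unknown $\mu$) from above.

In this paper, we determine what the additive term should be when $\mu$ is large. We first introduce Reserve Next Fit. For known $\mu\ge10$, its ratio is below $\mu+0.6$, and the additive term tends to 0 as $\mu$ grows (Proposition~\ref{prop:known}). A randomized version, which does not know $\mu$, is $\mu$-competitive for all $\mu\ge12$ (Theorem~\ref{thm:rand}), and no randomized algorithm does better (Proposition~\ref{prop:randlow}). Next, we give a deterministic algorithm, Reserve First Fit, which does not know $\mu$ and has ratio at most $\mu+2^{-\Omega(\mu^2\log\mu)}$ for $\mu\ge320$ (Theorem~\ref{thm:det}). This small term cannot be removed: for every $\mu\ge1$, every deterministic algorithm has ratio at least $\mu+2^{-O(\mu^2\log 2\mu)}$, even if it knows $\mu$ and $\Delta$ (Theorem~\ref{thm:low}).

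Several ingredients come from earlier work. Separating the large items is from \cite{LTC14,KL14}, and splitting the cost of a bin at its closing time is from \cite{KL14}. Running Next Fit on size classes is the idea of the Harmonic algorithm \cite{LL85}. Buchbinder et al.\ \cite{BFMMN21} carried such algorithms over to the present problem by ignoring departures. Trying shared bins before class-specific ones resembles the clairvoyant algorithm of \cite{AV19}, and the random shift in Section~\ref{sec:rand} is a standard device. Our adversary, like those of \cite{LTC14,KL14}, leaves one long item in each bin. The main new point in the upper bounds is Lemma~\ref{lem:reserve}. It shows that a few reusable bins allow us to \emph{add} two lower bounds on $\OPT$ which the analysis of \cite{KL14} has to use separately.

\section{Preliminaries}
We begin by noting that the lower bound of $\mu$ survives randomization. The proof is the construction of \cite{KL14} with random lengths, as in \cite{LMNP24}.

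\begin{proposition}\label{prop:randlow}
For every $\mu\ge1$, every randomized online algorithm has competitive ratio at least $\mu$.
\end{proposition}

\begin{proof}
At time 0, present $n^3$ items of size $1/n^2$. Independently, each has length $\mu$ with probability $1/n$ and length 1 otherwise. The long items have expected total size 1. Packing them apart from the others shows that the expected optimum is at most $n+2\mu$. The online packing is independent of the lengths. By concavity, a bin with $i\le n^2$ items contains a long one with probability $1-(1-1/n)^i\ge(i/n^2)(1-e^{-n})$. The expected online cost is therefore at least $\mu n(1-e^{-n})$. Now let $n\to\infty$. \qed
\end{proof}

Let $L(t)$ be the total size of the items active at time $t$, and let $\spn(\sigma)$ be the measure of $\{t:L(t)>0\}$. The \emph{utilization} of a set of items is the sum of their values $s(x)\ell(x)$, so that $\util(\sigma)=\int L$. Any packing has at least $\lceil L(t)\rceil$ nonempty bins at time $t$. This gives the well-known bound (see, e.g., \cite{BFMMN21})
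\begin{equation}\label{eq:opt}
\OPT(\sigma)\ge\int\lceil L(t)\rceil\,dt\ge\util(\sigma).
\end{equation}
Since lengths are at least 1, we also have the following fact.
\begin{equation}\label{eq:hit}
\text{An item active at some moment of $(t-1,t]$ is active at $t-1$ or at $t$.}
\end{equation}

All our algorithms have the same outer layer.

\begin{myquote}
\emph{Reserve algorithms:} An item larger than $1/4$ is \emph{large} and gets a bin of its own. For any other item $x$, the algorithm chooses an integer $h(x)\ge3$. It keeps a fixed list of \emph{reserve bins}, and puts $x$ in the earliest of the first $h(x)$ of them whose level is at most $1-s(x)$. If there is none, $x$ is an \emph{overflow item} and goes to a separate family of \emph{overflow bins}.
\end{myquote}

Let $\sigma^l$ denote the large items and $\sigma^r$ the items in reserve bins. With sums taken over the overflow items, let
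\[
V=\sum_x s(x),\qquad X=\sum_x s(x)(\ell(x)-1).
\]
Thus $\util(\sigma)=\util(\sigma^l)+\util(\sigma^r)+V+X$. An overflow item is \emph{fresh} at time $t$ if it arrived in $(t-1,t]$; such an item is active at $t$. Let $U$ be the set of times at which some item is fresh, and let $|U|$ be its measure. Let $H(t)$ be the largest $h(x)$ of an item that is fresh at $t$, with $H(t)=0$ outside $U$.

\begin{lemma}\label{lem:reserve}
For any run of a reserve algorithm,
\begin{equation}\label{eq:strong}
\OPT(\sigma)\ge V+\tfrac12\big(\spn(\sigma)+\util(\sigma^l)+X\big)+\tfrac3{16}\int H-\tfrac12|U|.
\end{equation}
In particular,
\begin{equation}\label{eq:weak}
\OPT(\sigma)\ge V+\tfrac12\big(\spn(\sigma)+\util(\sigma^l)+X\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $F(t)$ be the total size of the fresh items, so that $\int F=V$. On $U$ we have $\lceil L\rceil\ge F+(L-F)/2$. At all other times with $L>0$ we have $F=0$ and $\lceil L\rceil\ge(1+L)/2$. By (\ref{eq:opt}),
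\[
\OPT(\sigma)\ge V+\tfrac12\big(\util(\sigma)-V\big)+\tfrac12\big(\spn(\sigma)-|U|\big).
\]
Let $L^r(t)$ be the total level of the reserve bins. If $t\in U$, then at some moment of $(t-1,t]$ an item of size at most $1/4$ was refused by $H(t)$ reserve bins. By (\ref{eq:hit}), $L^r(t-1)+L^r(t)\ge\frac34H(t)$. Integrating gives $\util(\sigma^r)\ge\frac38\int H$, which proves (\ref{eq:strong}). Since $\int H\ge3|U|$, (\ref{eq:weak}) follows. \qed
\end{proof}

Overflow bins will never reuse the space of departed items. The \emph{volume} $v(B)$ of such a bin is the total size of all items it has received, and its \emph{gap} is $g(B)=1-v(B)$. An item fits if its size is at most the gap. A bin is \emph{open} from its first item until the algorithm closes it, and it receives nothing afterwards. Let $m(B)$ be the smallest size and $\ell(B)$ the largest length in $B$, and let $X(B)$ be the contribution of its items to $X$. The cost of $B$ after it is closed is at most $\ell(B)\le\mu$. The next lemma says that a gap comparable to the smallest item does little harm.

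\begin{lemma}\label{lem:tail}
If $\mu\ge2$, $v(B)\ge3/4$ and $g(B)\le c\,m(B)$, then
\[
\ell(B)\le\mu\,v(B)+\frac{c\mu}{\mu-1}\,X(B).
\]
\end{lemma}

\begin{proof}
The inequality $\ell\le\mu v(B)+\mu g(B)\frac{\ell-1}{\mu-1}$ is linear in $\ell$ and holds for $\ell=1$ and $\ell=\mu$. Hence it holds for $\ell=\ell(B)$. Moreover, $g(B)(\ell(B)-1)\le c\,m(B)(\ell(B)-1)\le c\,X(B)$. \qed
\end{proof}

\section{Reserve Next Fit Algorithm}
Multiplying (\ref{eq:weak}) by $\mu$ shows that an algorithm aiming at ratio $\mu$ may spend $\mu$ per unit of overflow volume and, in addition, hold $\mu/2$ bins throughout the span. In this section, we use these bins to keep items of different sizes apart.

\begin{myquote}
\emph{Reserve Next Fit:} The parameters are an integer $K\ge0$ and a real $c>1$. Let $\varepsilon_j=c^{1-j}/4$, and take $h(x)=3$ for all items. An overflow item is in \emph{class} $j\ge1$ if its size is in $(\varepsilon_{j+1},\varepsilon_j]$. Each of the classes $1,\dots,K$ is packed by its own copy of Next Fit. The remaining overflow items are \emph{residual} and share one more copy.
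\end{myquote}

\begin{theorem}\label{thm:rnf}
If $\mu\ge\max\{2K+8,\,2c+1\}$, then Reserve Next Fit has competitive ratio at most $\mu+\mu/(4c^K-1)$.
\end{theorem}

\begin{proof}
The large items cost at most $4\util(\sigma^l)$. There are three reserve bins and, at any time, at most $K+1$ open overflow bins. Together these cost at most $(K+4)\spn(\sigma)$. It remains to count the cost of overflow bins after they are closed.

A closed bin $B$ of class $j\le K$ has $g(B)<\varepsilon_j\le\min\{1/4,\,c\,m(B)\}$. As $c\le(\mu-1)/2$, Lemma~\ref{lem:tail} gives $\ell(B)\le\mu v(B)+\frac\mu2X(B)$. A closed residual bin has $v(B)>1-\varepsilon_{K+1}$, and so $\ell(B)\le\mu v(B)/(1-\varepsilon_{K+1})$. By (\ref{eq:weak}), the total cost is at most
\[
4\util(\sigma^l)+(K+4)\spn(\sigma)+\frac\mu2X+\frac{\mu V}{1-\varepsilon_{K+1}}
\le\frac{\mu}{1-\varepsilon_{K+1}}\,\OPT(\sigma).
\]
The theorem follows since $\varepsilon_{K+1}=1/(4c^K)$. \qed
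\end{proof}

If $\mu$ is known, we take $c=(\mu-1)/2$ and $K=\lfloor\mu/2\rfloor-4$. For $\mu\ge10$ we have $K\ge1$, so the additive term is at most $\mu/(2\mu-3)\le10/17$.

\begin{proposition}\label{prop:known}
For every known $\mu\ge10$, there is a deterministic algorithm with competitive ratio at most
\[
\mu+\frac{\mu}{4\left(\frac{\mu-1}{2}\right)^{\lfloor\mu/2\rfloor-4}-1}<\mu+0.6 .
\]
\end{proposition}

For example, the bound is $12.1$ for $\mu=12$ and less than $20.00001$ for $\mu=20$. The corresponding bounds for Modified Next Fit are 14 and 22.

\subsection{Reaching the Ratio $\mu$: Randomized Reserve Next Fit Algorithm}\label{sec:rand}
The only loss in Theorem~\ref{thm:rnf} comes from the residual items. On the other hand, a class with its own bins has some slack. If $K$ is random, every class gets its own bins with positive probability, and we can make the slack cancel the loss.

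\begin{myquote}
\emph{Randomized Reserve Next Fit:} Let $c=2$. Independently choose an integer $K\ge0$ with $\Pr[K\ge j]=2^{-j}$ and a uniform $u\in(0,1]$. Proceed as in Reserve Next Fit, except for the residual items. Lay these out on $[0,\infty)$ in order of arrival, as consecutive intervals whose widths are their sizes. The points $u,u+1,u+2,\dots$ divide the half-line into \emph{cells}. An item that lies within a cell goes to a bin belonging to that cell. This bin is closed when the layout reaches the right end of the cell. The other residual items are \emph{cut}, and are packed by a separate copy of Next Fit.
\end{myquote}

\begin{theorem}\label{thm:rand}
For every $\mu\ge12$ and every $\sigma$, the expected cost of Randomized Reserve Next Fit is at most $\mu\,\OPT(\sigma)$. Hence the optimal randomized competitive ratio is exactly $\mu$ for all $\mu\ge12$.
\end{theorem}

\begin{proof}
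The set of overflow items does not depend on $K$ or $u$, so $V$ and $X$ are not random. The large items cost at most $4\util(\sigma^l)$. There are three reserve bins and at most $K+2$ open overflow bins at any time. Since $\mathbb E[K]=1$, their expected cost is at most $6\spn(\sigma)$. We now bound the cost incurred after closing.

Fix $K$. The expected number of cells whose right end is reached equals the total size of the residual items. A residual item $x$ is cut with probability $s(x)$, and a closed bin of cut items has volume more than $3/4$. Therefore, in expectation over $u$, the closed bins of residual items are paid for if each residual item $x$ is charged $\mu s(x)\big(1+\frac43s(x)\big)$.

Now fix a class $j$ and write $\varepsilon=\varepsilon_j=2^{-j-1}$. The class has its own bins with probability $2\varepsilon$. Divide its items into \emph{groups}, namely the bins that Next Fit forms in that event. The groups are not random. Let $G$ be a group other than the last one, so that $v(G)>3/4$. If $K\ge j$ we charge it $\ell(G)$, and otherwise we charge its items as above. Its expected charge is at most
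\begin{align*}
2\varepsilon\,\ell(G)+(1-2\varepsilon)\big(1+\tfrac43\varepsilon\big)\mu v(G)
&\le\mu v(G)+2\varepsilon\big(\ell(G)-\tfrac13\mu v(G)\big)\\
&\le\mu v(G)+2\varepsilon(\ell(G)-1)\\
&\le\mu v(G)+4X(G).
\end{align*}
The last step holds because all sizes in $G$ exceed $\varepsilon/2$. The last group is never closed when $K\ge j$. Its charge thus lacks the term $2\varepsilon\,\ell(G)$ and is at most $\mu v(G)$.

Summing over all groups of all classes, the expected total cost is at most
\[
\mu V+6\spn(\sigma)+4\util(\sigma^l)+4X.
\]
For $\mu\ge12$, this is at most $\mu\,\OPT(\sigma)$ by (\ref{eq:weak}). Optimality follows from Proposition~\ref{prop:randlow}. \qed
\end{proof}

\section{Toward the Best Deterministic Ratio: Reserve First Fit Algorithm}
The algorithm of Proposition~\ref{prop:known} needs to know $\mu$, and it can afford only $O(\mu)$ classes because each class may hold an almost empty bin. In this section, we remove both limitations. We let First Fit separate the sizes, so that all open bins but one are nearly full. With $h$ reserve bins, the term $\int H$ in (\ref{eq:strong}) then pays for about $\mu h$ open bins. Instead of choosing $h$ from $\mu$, we let it grow slowly with the load. It becomes too large only when the load is so high that the extra cost hardly matters.

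Let $\theta_0=1$ and $\theta_j=1/(4\sqrt{j!})$ for $j\ge1$. Comparison with a geometric series of ratio $1/\sqrt3$ from $j=2$ onwards gives $\sum_{j\ge0}\theta_j<7/4$. For $z\in(0,1]$, let $\rank(z)$ be the integer $r$ with $\theta_{r+1}<z\le\theta_r$, and let $\rank(0)=\infty$. Let $L_x$ be the total size of the active items at the moment $x$ is revealed, including $x$.

\begin{myquote}
\emph{Reserve First Fit:} Let $h(x)$ be the least integer $h\ge20$ with $\theta_{h^2}\le1/L_x^2$. An overflow item $x$ goes to the oldest open overflow bin in which it fits, or to a new one if there is none. The bin $B$ that receives it is then closed as \emph{tight} if $\rank(g(B))\ge\rank(m(B))$. Otherwise, it is closed as \emph{full} if $g(B)\le\theta_{h(x)^2}$. In addition, an open bin is closed as \emph{expired} as soon as one of its items departs.
\end{myquote}

\begin{theorem}\label{thm:det}
Let $\mu\ge320$, $b=\lfloor\mu/16\rfloor$ and $\gamma=(b+1)^2\sqrt{\theta_{b^2}}$. Reserve First Fit has competitive ratio at most $\mu+3\mu\gamma=\mu+2^{-\Omega(\mu^2\log\mu)}$.
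\end{theorem}

\begin{proof}
We start with two observations. First, the gaps of the open overflow bins have distinct ranks. Indeed, let $B$ and $B'$ be open, with $B$ the older one. The smallest item of $B'$ did not fit in $B$, and gaps never grow, so $g(B)<m(B')$. As $B'$ has not been closed as tight,
\[
\rank(g(B))\ge\rank(m(B'))>\rank(g(B')).
\]
Second, we have
\begin{equation}\label{eq:bigh}
h(x)>b\quad\Longrightarrow\quad h(x)^2\le\gamma L_x.
\end{equation}
To see this, let $h=h(x)>b\ge20$. The minimality of $h$ gives $L_x\sqrt{\theta_{(h-1)^2}}>1$. The quantity $h^2\sqrt{\theta_{(h-1)^2}}$ equals $\gamma$ for $h=b+1$. When $h$ grows by one, it is multiplied by at most $(1+1/h)^2/\sqrt h<1$. This proves (\ref{eq:bigh}).

We bound the cost of the algorithm through the following claims.

\medskip\noindent
\emph{Claim 1:} The reserve bins cost at most $b\,\spn(\sigma)+(\mu+2)\gamma\,\util(\sigma)$.

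\smallskip\noindent
\emph{Claim 2:} While they are open, the overflow bins cost at most
\[
\spn(\sigma)+\tfrac43X+\tfrac\mu{16}\textstyle\int H+2\gamma\,\util(\sigma).
\]
\emph{Claim 3:} After they are closed, the overflow bins cost at most
\[
\mu V+\tfrac\mu8X+2\mu|U|+\tfrac43\mu\gamma V.
\]

Since $\int H\ge20|U|$, inequality (\ref{eq:strong}) implies
\[
\mu\,\OPT(\sigma)\ge\mu V+\frac\mu2\big(\spn(\sigma)+\util(\sigma^l)+X\big)+\frac\mu{16}\int H+2\mu|U|.
\]
The right side covers the cost $4\util(\sigma^l)$ of the large items together with all terms of the claims that do not contain $\gamma$. As $V\le\util(\sigma)\le\OPT(\sigma)$, the other terms add up to at most $(\frac73\mu+4)\gamma\,\OPT(\sigma)\le3\mu\gamma\,\OPT(\sigma)$. The asymptotic form follows from $(b^2)!\ge(b^2/e)^{b^2}$. We now prove the claims.

For Claim 1, suppose that $i>b$ reserve bins are nonempty at time $t$. Then some item $x$ with $a(x)\in(t-\mu,t]$ has $h(x)\ge i$. By (\ref{eq:bigh}) and (\ref{eq:hit}),
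\[
i\le\gamma L_x\le\gamma\sum_{p=0}^{\lceil\mu\rceil}L(t-p).
\]
The integral of the right side is at most $(\mu+2)\gamma\,\util(\sigma)$. All other times contribute at most $b\,\spn(\sigma)$.

For Claim 2, consider the open bins at time $t$, after all events at that time. All their items are active. If such a bin has a fresh item, then its last item is fresh. Since the bin was not closed as full, the rank of its gap is below $H(t)^2$. Ranks are distinct, so there are at most $H(t)^2$ bins of this kind. If $H(t)\le b$, then $H(t)^2\le\frac\mu{16}H(t)$. Otherwise, $H(t)^2\le\gamma(L(t-1)+L(t))$ by (\ref{eq:bigh}) and (\ref{eq:hit}). Among the open bins without fresh items, at most one has a gap of rank 0. Each of the others holds active, non-fresh overflow items of total size at least $3/4$. The total size of all such items integrates to $X$. Integrating these bounds proves the claim.

For Claim 3, first let $B$ be closed as tight, and let $r=\rank(m(B))\ge1$. Then $g(B)\le\theta_r\le1/4$. If $r<b^2$, we have $g(B)\le\sqrt{r+1}\,\theta_{r+1}\le b\,m(B)$, and Lemma~\ref{lem:tail} gives $\ell(B)\le\mu v(B)+\frac\mu8X(B)$. If $r\ge b^2$, we have $g(B)\le\gamma$, and so $\ell(B)\le\mu\le\mu v(B)+\frac43\mu\gamma\,v(B)$.

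For full and expired bins we use $\ell(B)\le\mu v(B)+\mu g(B)$. It suffices to show that their final gaps sum to at most $2|U|$. Let $t_1$ be the first arrival time of an overflow item, and let $t_{i+1}$ be the first such time that is at least $t_i+1$. The \emph{windows} $[t_i,t_i+1)$ are disjoint subsets of $U$, so there are at most $|U|$ of them. Every overflow bin is opened in a window.

Consider the bins opened in one window. None of their items departs during the window. The bins that are not closed in the window are all open just before its end. Their gaps then have distinct ranks and sum to less than $7/4$. Next, let $x$ close the $p$-th of the bins that are opened and closed as full in the window. At this moment, these $p$ bins and the first 20 reserve bins all have level at least $3/4$. Hence the gap of this bin is at most $1/L_x^2\le\frac{16}{9}(20+p)^{-2}$. The sum over $p\ge1$ is at most $\frac{16}{9}\cdot\frac1{20}<\frac14$. Each window thus contributes at most 2, as required. \qed
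\end{proof}

\section{Limits of Deterministic Algorithms: A Matching Lower Bound}
In this section, we show that the exponent in Theorem~\ref{thm:det} has the right order. An algorithm loses when it leaves a gap in a bin, and it also loses when it fills the gap late. Our adversary has $\Theta(\mu^2)$ scales of sizes, and it never offers an item that would leave a recent bin with a gap that is small relative to its smallest item. At every scale, the algorithm then suffers a constant loss of one kind or the other. The total exceeds $\mu$ times the $O(\mu)$ overhead that the offline packing pays for keeping the long items apart.

\begin{theorem}\label{thm:low}
Let $\mu\ge1$ and $M=\lceil\mu\rceil$. Every deterministic online algorithm, even one that knows $\mu$ and $\Delta$, has competitive ratio at least $\mu+1/Z$, where
\[
Z=416\,M^3\,(128M^2)^{672M^2}=2^{O(\mu^2\log2\mu)}.
\]
\end{theorem}

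\begin{proof}
The input consists of phases. The items of a phase arrive within one unit of time, say $[0,1)$, and the next phase starts after all of them have left. We construct a phase in which the online cost $\ALG$ and the optimal cost $\OPT$ satisfy
\begin{equation}\label{eq:goal}
\ALG\ge\mu\,\OPT+1\qquad\text{and}\qquad1\le\OPT\le Z.
\end{equation}
Repeating it proves the theorem. Nothing departs before time 1, so the adversary may fix the lengths after all items of the phase are placed. Set
\[
q=8M,\quad R=128M^2,\quad k=224M^2,\quad\delta=R^{-k},\quad N=\frac{32M^2}{\delta^2},\quad\eta=\frac{\delta}{6MN}.
\]
For $1\le j\le k$, let $\tau_j=R^{-j}$, $e_j=\tau_j/\mu$ and $T_j=q\tau_j$. The numbers $1/\delta$, $N$ and $1/\eta$ are integers, $\tau_j$ and $T_j$ are multiples of $\delta$, and
\[
8\mu^2e_j\le T_j\le16\mu^2e_j.
\]
The ranges $[e_j,10\mu e_j]$ are disjoint and lie below 1.

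There are two kinds of items. A \emph{grain} has size $\eta$. A \emph{regular item of class $j$} has a size in $[e_j,2e_j]$. The \emph{nominal size} $\hat s(x)$ is $s(x)$ for a regular item and 0 for a grain. For a nonempty bin $B$ of the algorithm, let $g(B)$ be its free space and $\hat m(B)$ the least nominal size in it. The \emph{age} of $B$ is the time since its first item in this phase. For $x$ in $B$, let $\age(x)$ be the age of $B$ when $x$ arrived.

A bin $B$ is a \emph{threat} to class $j$ if its age is below $T_j$ and $g(B)\in[e_j,10\mu e_j]$. It then \emph{blocks} the sizes of class $j$ that lie in $(g(B)-4\mu\hat m(B),\,g(B)]$. The threat is \emph{mature} if the age of $B$ is at least $\tau_j$ and $\hat m(B)<e_j$. At any moment, a bin is a threat to at most one class. Each class is \emph{awake} or \emph{asleep}, and initially all are awake.

\begin{myquote}
\emph{Adversary:} At each of the times $0,\delta,\dots,1-\delta$, play a round of three steps.
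\begin{enumerate}
\item Present $N/\eta$ grains.
\item While some awake class has a size that is not blocked, present a regular item of such a size. If $N$ regular items have been presented in this round, end the game.
\item Put to sleep each awake class $j$ that has at least $q$ mature threats, and name $q$ of them its \emph{guards}. The class wakes up as soon as one of its guards receives an item, in which case the sleep is \emph{interrupted}. Otherwise, it wakes up just before the round that is $T_j$ time units later.
\end{enumerate}
\end{myquote}

At any moment, define the \emph{profit} of a nonempty bin by
\[
\pi(B)=\mu g(B)+\max_{x\in B}\big(\age(x)-2\mu^2\hat s(x)\big).
\]
Let $\Pi$ be the sum of all profits, and let $Q\le2N/\delta$ be the total size of the items presented so far. We prove three claims.

\medskip\noindent
\emph{Claim 1:} At any moment, let $y$ be the first item of $B$ with $\hat s(y)=\hat m(B)$. Then
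\begin{itemize}
\item[(a)] $\pi(B)\ge(\age(y)+\mu g(B))/2$;
\item[(b)] $\pi(B)\ge2\mu^2\hat m(B)$;
\item[(c)] $\pi(B)\ge\age(x)/2$ for every $x\in B$ with $\age(x)\ge4\mu^2\hat s(x)$.
\end{itemize}
\emph{Claim 2:} At some moment of the game, $\Pi\ge8M^2$.

\smallskip\noindent
\emph{Claim 3:} At any moment, if all items presented so far are given length 1, they can be packed offline at cost at most $Q+3$.

\medskip
The adversary stops presenting items at the first moment with $\Pi\ge8M^2$. Let $n$ be the number of nonempty bins of the algorithm. If $n>1/\eta$, all items get length 1. By Claim 3, $\OPT\le Q+3\le3N/\delta\le Z$, while $\ALG\ge n>6MN/\delta\ge2\mu\,\OPT$. So (\ref{eq:goal}) holds.

Suppose that $n\le1/\eta$. In each bin $B$, an item $x_B$ attaining the maximum in $\pi(B)$ gets length $\mu$. All other items get length 1. Let $Y=\sum_B\hat s(x_B)$. Bin $B$ is nonempty from its first item until $a(x_B)+\mu$, and $n=Q+\sum_Bg(B)$. Therefore
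\[
\ALG\ge\sum_B\big(\age(x_B)+\mu\big)=\mu Q+2\mu^2Y+\Pi.
\]
The long items have total size at most $Y+n\eta\le Y+1$. Next Fit packs them, in order of arrival, into at most $2Y+3$ bins. Each of these costs $\mu$ plus the time between its first and last arrival, and these times sum to at most 1. Using Claim 3 for the short items, we get
\[
\OPT\le Q+3+\mu(2Y+3)+1\le Q+2\mu Y+7\mu.
\]
Hence $\ALG-\mu\,\OPT\ge8M^2-7\mu^2\ge1$. Since $Y\le Q$, we also have $\OPT\le13MN/\delta=Z$. This proves (\ref{eq:goal}), and only the claims remain.

\medskip
For Claim 1, part (c) follows from the definition of $\pi$. For (a) and (b), it suffices to find $z\in B$ with
\[
\age(z)\ge\age(y)\qquad\text{and}\qquad\age(z)+\mu g(B)\ge4\mu^2\hat s(z),
\]
because then $\pi(B)\ge(\age(z)+\mu g(B))/2\ge2\mu^2\hat s(z)$. If $B$ contains a grain, take $z=y$. Otherwise, let $x$ be the last item of $B$ and $j$ its class. If $\age(x)\ge T_j$, take $z=x$, as $T_j\ge4\mu^2s(x)$. If not, consider $B$ just before it received $x$. Either its free space exceeded $10\mu e_j$ (this includes a new bin), and now $g(B)\ge8\mu e_j\ge4\mu s(x)$. Or it was a threat to class $j$ that did not block $s(x)$, and now $g(B)$ is at least $4\mu$ times its previous least size. In both cases $g(B)\ge4\mu\hat m(B)$, and we take $z=y$.

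\medskip
For Claim 2, note that all profits are nonnegative by (a). Suppose first that some round has $N$ regular items. Their total size is at least $Ne_k$. If the free space in nonempty bins after Step 1 of that round totals at least $Ne_k/2$, then (a) gives $\Pi\ge N\delta/4\ge8M^2$ at that moment. Otherwise, at least $Ne_k/2$ new bins are started in Step 2. They contain no grains, so each has profit at least $2\mu^2e_k$ by (b). Then $\Pi\ge N\delta^2\ge8M^2$ at the end of the step.

We may therefore assume that all rounds are played, and that Step 2 always ends with all sizes of all awake classes blocked. From now on, $\pi$, $\Pi$ and $y$ refer to the end of the last round. The \emph{share} of a threat $B$ to class $j$ is $\min\{1,4\mu\hat m(B)/e_j\}$, computed at the end of the round in question. It bounds the fraction of $[e_j,2e_j]$ that $B$ blocks. A mature threat has $\hat m(B)\le2e_j/R$, so its share is at most $8\mu/R\le1/(2q)$. Consequently, if a class is still awake after Step 3, the shares of its immature threats sum to at least $1/2$.

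Let $W(B)$ be $\delta$ times the sum of the shares of $B$ over the rounds at whose end it is an immature threat. Let $S$ be the total duration of all sleeps, where a sleep still running after the last round is cut off at time 1. After each round, each class either sleeps for the next $\delta$ time units or has immature threats of total share at least $1/2$. Summing over classes and rounds gives
\begin{equation}\label{eq:count}
k\le S+2\sum_BW(B).
\end{equation}

We first show that $W(B)\le12\pi(B)$. The rounds that end before $y$ arrives contribute at most $\age(y)$. In all other rounds, $\hat m(B)$ has its final value $m$. If $B$ is an immature threat to class $j$ in such a round, then $m\ge e_j$ or its age is below $\tau_j$.

Take the last round of the first kind, if there is one, and let $j$ be the class threatened in it. The age of $B$ is then below $T_j$, so all rounds of this kind contribute at most $T_j\le16\mu^2m$. Now take the last round of the second kind, and again let $j$ be its class. There are at most $\tau_j/\delta$ rounds of this kind. Free space never grows, so in each of them $B$ threatens a class $i\le j$ and has share at most $4\mu m/e_j$. These rounds contribute at most $\tau_j\cdot4\mu m/e_j=4\mu^2m$. By (a) and (b),
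\[
W(B)\le\age(y)+20\mu^2m\le12\pi(B).
\]

Next, we show that $S\le4\Pi$. Suppose that a sleep of class $j$ is interrupted when guard $B$ receives $x$. We charge its duration to $B$. The item $x$ has size at most $10\mu e_j$, and it is not of class $j$, which was asleep. Hence $\hat s(x)\le2e_j/R$. As $B$ was mature, $\age(x)\ge\mu e_j\ge4\mu^2\hat s(x)$, and (c) gives $\age(x)\le2\pi(B)$. The free space of a guard stays fixed during the sleep and determines the class. So the sleeps charged to $B$ are disjoint in time. They all lie between the first item of $B$ and the last such $x$, and their total duration is at most $2\pi(B)$.

A sleep of class $j$ that is not interrupted lasts at most $T_j=q\tau_j$. We charge $\tau_j$ to each guard $B$. If $B$ never receives another item, (a) gives $\pi(B)\ge\mu e_j/2=\tau_j/2$. Otherwise, its next item $x$ has $\age(x)\ge T_j$ and $\hat s(x)\le2e_j$, and (c) gives $\pi(B)\ge T_j/2$. In either case the charge is at most $2\pi(B)$. A bin is charged in this way at most once: after such a sleep, it is too old to threaten a class $i\ge j$ and has too little space to threaten a class $i<j$. Thus $S\le4\Pi$.

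Now (\ref{eq:count}) gives $224M^2=k\le28\Pi$, which proves Claim 2.

\medskip
For Claim 3, give each regular item its own bin, and add grains of the same round until the free space is below $\eta$. Step 1 supplies enough grains for this. Each of these bins costs 1, and their free space totals at most $\eta N/\delta\le1$. Pack the remaining grains in order of arrival, $1/\eta$ to a bin, so that only the last bin has free space. Altogether we use at most $Q+2$ bins. Each costs 1 plus the time between its first and last arrival, and these times sum to at most 1. \qed
\end{proof}

Theorems~\ref{thm:det} and \ref{thm:low} together give the following.

\begin{corollary}
As $\mu\to\infty$, the optimal deterministic competitive ratio for the server renting problem is $\mu+2^{-\Theta(\mu^2\log\mu)}$, whether or not the algorithm knows $\mu$ and $\Delta$.
\end{corollary}

\section{Concluding Remarks}
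For $\mu\ge12$, the lower bound of $\mu$ from \cite{KL14} is the exact randomized competitive ratio of the server renting problem. Deterministic algorithms approach it very quickly as $\mu$ grows, but never attain it. Our upper bounds use only (\ref{eq:opt}), so they also hold against an offline algorithm that may repack items at any time. The offline packings in our lower bounds never move an item.

We have not optimized the thresholds 10, 12 and 320, and the constants in the exponents of Theorems~\ref{thm:det} and \ref{thm:low} are far apart. We claim no improved upper bound for $\mu<10$. Some threshold is necessary, since for $\mu=1$ the problem contains classic online bin packing. It would be interesting to find the least $\mu$ at which randomization achieves the ratio $\mu$. Finally, our algorithms are designed for the worst case, and we have not studied how they compare with Move To Front or First Fit on typical inputs.

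\end{document}
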